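\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\Reg}{\mathrm{regret}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}

\title{The Exact Breakdown Point of Nonconvex\\ Online Gradient Ascent for Online PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the adversarially-perturbed spiked-covariance model, each data point is an i.i.d.\ sample plus an arbitrary vector of norm at most $V$. Garber proved that nonconvex online gradient ascent has low regret in this model when $V^2$ is below roughly $\delta^2/(2\lambda_1)$, where $\lambda_1$ and $\delta$ are the top eigenvalue and the eigengap of the covariance. We determine how far this can be improved: for every distribution and in every dimension, the algorithm breaks down exactly at $V^2=\delta$.

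If $V^2>\delta$, the worst-case regret on $N$ points is $\Omega(N)$ for every deterministic sequence of learning rates, every block length and every initialization. If $V^2<\delta$, a warm start gives regret $O(\log N)$, with no dependence on the dimension. At $V^2=\delta$ a third rate appears: the best constant learning rate has worst-case regret $\tilde\Theta(N^{3/4})$.
\end{abstract}

\section{Introduction}

In Online PCA, a learner predicts a unit vector $w_t\in\reals^d$, then observes a point $x_t$ and earns $(w_t^\top x_t)^2$. After $N$ points it is judged by
\[
\Reg:=\lambda_1\Big(\sum_{t=1}^N x_tx_t^\top\Big)-\sum_{t=1}^N (w_t^\top x_t)^2 .
\]
Algorithms based on the semidefinite relaxation guarantee $O(\sqrt N)$ regret on all bounded sequences, but they store a $d\times d$ matrix \cite{NKW}. Nonconvex online gradient ascent, also known as Oja's algorithm \cite{Oja}, stores one vector.

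Garber \cite{G19} proved regret bounds for this method on data that are partly adversarial. In his model $x_t=q_t+v_t$, where the $q_t$ are i.i.d.\ and the $v_t$ are arbitrary vectors of norm at most $V$. Let $\lambda_1$ and $\delta$ be the top eigenvalue and the eigengap of the covariance of $q_t$. From a warm start he obtained regret $\tilde O(\sqrt N)$, and $\mathrm{poly}(\log N)$ with decaying learning rates, provided that
\begin{equation}\label{eq:old}
\delta>V\sqrt{2\lambda_1+V^2}.
\end{equation}
This forces $V^2<\delta^2/(2\lambda_1)$, and he asked about a wider regime of parameters. Some restriction is necessary, since Zheng \cite{Zheng} recently showed that the algorithm can have linear regret on unrestricted sequences. This leaves the following question.
\begin{center}
\emph{How large can the perturbations be before nonconvex gradient ascent fails?}
\end{center}

We show that the threshold is $V^2=\delta$, whatever the distribution of $q_t$. This exceeds the range allowed by \eqref{eq:old} by a factor of at least $2\lambda_1/\delta$. Above the threshold the regret is linear and no deterministic tuning helps. Below it the regret is logarithmic. At the threshold the adversary can use the sampling noise against the learner, and the best constant learning rate has regret of order $N^{3/4}$, polynomially worse than the convex algorithms.

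\subsection{Related work}

The closest lower bound is Zheng's \cite{Zheng}, which settles a conjecture from \cite{G23}. He uses three noncommuting matrices whose ordered product returns every direction to its starting point, and bounds the payoff by the logarithmic growth of the unnormalized iterate. We use both ideas. His results cover constant rates, and slowly varying rates with $t\eta_t\to\infty$. He leaves open rates of order $1/t$, which are the ones behind the polylogarithmic bound of \cite{G19}, and his streams have no stochastic component. Our Theorem~\ref{thm:above} covers, for each horizon, all deterministic rates. It holds on top of any stochastic component, with perturbations of the smallest possible size. The new device is to start the cycle at a random time, which controls each round separately.

Buzaglo, Garber, Hazan and Shamir \cite{BGHS} showed that a \emph{random} learning rate gives expected regret $O(\sqrt{N\log d\log N})$ on every fixed sequence. So our lower bounds cannot extend to rates hidden from the adversary, and they show exactly when such a change to the algorithm becomes necessary.

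For deterministic rates, low regret is also known for i.i.d.\ data \cite{AL}, for gapped data in random order \cite{GKL}, for noisy feedback of small total magnitude \cite{MMA}, and when the comparator is a common eigenvector of all the payoff matrices \cite{G23}. To our knowledge, \eqref{eq:old} was the weakest known sufficient condition for this algorithm in the perturbed model.

\section{Assumptions and Results}

\subsection{The model}

We use the model of \cite{G19} without condition \eqref{eq:old}.

\begin{assumption}\label{ass}
Each data point is a sum $q+v$ in $\reals^d$, $d\ge2$. The vectors $q$ are drawn independently from a zero-mean distribution $\mD$ supported in the ball of radius $R$. The perturbations $v$ have norm at most $V$, and their sequence is fixed before any randomness is drawn.
\end{assumption}

Let $Q=\E[qq^\top]$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $e_1,\dots,e_d$. Put $\delta=\lambda_1-\lambda_2$ and $\Delta=\delta-V^2$.

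\subsection{Algorithm and results}

The algorithm reads $N=T\ell$ points in $T$ blocks of length $\ell$. Let $X_t$ be the average of $xx^\top$ over block $t$. The algorithm predicts $w_t$ throughout this block and then sets
\begin{equation}\label{eq:alg}
w_{t+1}=\frac{(I+\eta_tX_t)w_t}{\|(I+\eta_tX_t)w_t\|},\qquad \eta_t\ge0 .
\end{equation}
The initialization $w_1$ may be random, but is independent of the data. Up to rescaling the rates, \eqref{eq:alg} includes both variants of Algorithm 1 in \cite{G19}: a regularization parameter $\alpha<1/\eta$ only replaces a rate $\eta$ by $\eta/(1-\eta\alpha)$.

\begin{theorem}[above the threshold]\label{thm:above}
Fix any $\mD$ and any $V$ with $V^2>\delta$. There is $c=c(\mD,V)>0$ with the following property. For all $T$ and $\ell$, all deterministic rates $\eta_1,\dots,\eta_T$ and every law of $w_1$, some sequence of perturbations gives $\E[\Reg]\ge cN$.
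\end{theorem}

The theorem allows $w_1=e_1$, and rates that depend on $\mD$, $V$ and $N$. When $\mD$ is the point mass at zero, it gives the finite-horizon lower bound for the rates $\gamma/t$ left open in \cite{Zheng}.

We call $w_1$ a \emph{warm start} if $(w_1^\top e_1)^2\ge5/9$. The initializations required in \cite{G19} satisfy this.

\begin{theorem}[at the threshold]\label{thm:at}
Let $\ell=1$.
\begin{enumerate}
\item[(i)] There are a distribution $\mD$ on $\reals^2$ with $\delta=1$ and an absolute constant $c>0$ with the following property. For every $N$, every constant rate $\eta\ge0$ and every law of $w_1$, some sequence of perturbations with $V=1$ gives $\E[\Reg]\ge cN^{3/4}$.
\item[(ii)] For every $\mD$, every $V^2\le\delta$ and every $p\in(0,1/2]$, a constant rate depending only on $N,p,R,V$ guarantees from a warm start, with probability at least $1-p$, that $\Reg=O\big(R^2N^{3/4}\log^{1/4}(1/p)\big)$.
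\end{enumerate}
\end{theorem}

Taking $p=1/N$ shows that the two parts agree up to a factor $\log^{1/4}N$.

\begin{theorem}[below the threshold]\label{thm:below}
Let $\Delta=\delta-V^2>0$, $p\in(0,1/2]$ and $\ell=1$. Use a warm start and $\eta_t=4/(\Delta(t+t_0))$, for a suitable $t_0=\Theta(R^4\delta\Delta^{-3}\log(1/p))$. Then with probability at least $1-p$,
\[
\Reg=O\Big(\frac{R^4\delta}{\Delta^2}\log\frac Np\Big).
\]
\end{theorem}

The constants in both upper bounds are absolute.

\section{Analysis}

The proofs rest on three ideas.
\begin{enumerate}
\item If $V^2>\delta$, the adversary can cancel the gap and still steer the iterate around a loop on which it loses to a fixed vector.
\item If $V^2=\delta$, the adversary can steer the iterate close to the boundary of the cone $\{w:(w^\top e_1)^2>1/2\}$ and back. Sampling noise is amplified there, and this makes the round trip costly.
\item If $V^2\le\delta$, an explicit potential on this cone pays for the regret against every perturbation.
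\end{enumerate}

Except in Lemma~\ref{lem:trip}, we scale the data so that $R+V=1$. Then $0\preceq X_t\preceq I$. In the lower bounds we use one perturbation $v_t$ for all points of block $t$. Thus in all cases
\[
A_t:=\E[X_t\mid v_t]=Q+v_tv_t^\top .
\]
We may choose the perturbations at random, independently of everything else, since some fixed outcome then does at least as well as the average. We write $\langle A,B\rangle=\Tr(A^\top B)$, and
\[
\Sigma_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad \Sigma_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]

\subsection{The lower bound above the threshold}

Define the clock $s_t=\sum_{i<t}\eta_i$. Given $W,\bar\eta>0$, call round $t$
\begin{itemize}
\item \emph{early} if $s_t\le W$;
\item \emph{disturbed} if $\eta_i>\bar\eta$ for some $i<t$ with $s_t-s_{i+1}\le W$;
\item \emph{regular} if it is neither.
\end{itemize}

\begin{lemma}\label{lem:irregular}
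Let $V>0$. There is $c=c(\mD,V,W,\bar\eta)>0$ such that, if $n$ rounds are not regular, some sequence of perturbations gives $\E[\Reg]\ge c\ell n$.
\end{lemma}

\begin{proof}
Let $v^\pm=V(2e_1\pm e_2)/\sqrt5$ and $A^\pm=Q+v^\pm v^{\pm\top}$. We consider three adversaries: always $v^+$, always $v^-$, and an independent uniform sign in each block. For each of them the $X_t$ are i.i.d., with a mean $A$ whose eigengap is at least $3V^2/5$. Let $u$ be the top eigenvector of $A$ and let $\Pi=I-uu^\top$. Every round satisfies
\begin{equation}\label{eq:gap}
\E[u^\top X_tu-w_t^\top X_tw_t]\ge\tfrac35V^2\,\E\|\Pi w_t\|^2\ge0 .
\end{equation}
Suppose that $i\le t$ and $s_t-s_i\le W$. The vector $\tilde w=(I+\eta_{t-1}X_{t-1})\cdots(I+\eta_iX_i)w_i$ has norm at most $e^W$. Also $\E[\Pi\tilde w\mid w_i]=\prod_{j=i}^{t-1}(I+\eta_jA)\Pi w_i$ has norm at least $\|\Pi w_i\|$. By Jensen's inequality,
\begin{equation}\label{eq:slow}
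\E\|\Pi w_t\|^2\ge e^{-2W}\,\E\|\Pi w_i\|^2 .
\end{equation}

The top eigenvectors $u^\pm$ of $A^\pm$ span different lines. So one of the first two adversaries has $\E\|\Pi w_1\|^2\ge(1-|u^{+\top}u^-|)/2>0$. Against it, by \eqref{eq:gap} and \eqref{eq:slow}, every early round contributes a positive constant.

For the third adversary, $u=e_1$. Suppose $\eta=\eta_i>\bar\eta$. Condition on $w_i=\sum_ja_je_j$ and put $\tilde w=(I+\eta X_i)w_i$. Let $\nu$ be the sum of $a_j^2$ over those $j\ge3$ with $\lambda_j=0$. Let $\beta\le1$ be the minimum of $V^2/5$ and the positive eigenvalues of $Q$. Jensen's inequality, applied given the sign, yields
\begin{align*}
\E\|\Pi\tilde w\|^2&\ge\big(\tfrac25\eta V^2\big)^2a_1^2+\big(1+\eta\lambda_2+\tfrac15\eta V^2\big)^2a_2^2+\sum_{j\ge3}(1+\eta\lambda_j)^2a_j^2\\
&\ge(\beta\eta)^2(1-\nu)+\nu .
\end{align*}
The data are almost surely orthogonal to the directions counted in $\nu$, so $\|\tilde w\|^2\le(1+\eta)^2(1-\nu)+\nu$. Hence $\E\|\Pi w_{i+1}\|^2\ge(\beta\bar\eta/(1+\bar\eta))^2$. By \eqref{eq:gap} and \eqref{eq:slow}, every disturbed round contributes a positive constant. Finally, one of the two types accounts for at least $n/2$ rounds.
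\end{proof}

The next lemma fits a closed cycle, of the kind used in \cite{Zheng}, into the margin $V^2-\delta$. All its matrices act on the plane $\mathrm{span}(e_1,e_2)$.

\begin{lemma}\label{lem:cycle}
Let $V^2>\delta$. There are $D,g,\kappa>0$ and a function $v(\phi)$ on $[0,D]$, with three constant pieces of norm at most $V$, for which the following holds. Put $B(\phi)=v(\phi)v(\phi)^\top-\delta e_2e_2^\top$, and let $U'=BU$ with $U(0)=I$. Then $e^{-\kappa}U(D)$ is orthogonal and $\int_0^De_2^\top B(\phi)e_2\,d\phi=\kappa+g$.
\end{lemma}

\begin{proof}
Take $G_1=\Sigma_1$, $G_2=\Sigma_2$ and $G_3=-\frac12\log(e^{G_2}e^{2G_1}e^{G_2})$. These matrices are symmetric and traceless, and $e^{G_3}e^{G_2}e^{G_1}$ is orthogonal. Their sum is nonzero, because
\[
\Tr\, e^{-2G_3}=2\cosh^22>2\cosh(2\sqrt2)=\Tr\, e^{2(G_1+G_2)} .
\]
(This is a strict case of the Golden--Thompson inequality.) After conjugating all three by one rotation, we may assume that $G_1+G_2+G_3=\diag(-g,g)$ with $g>0$.

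Choose $\epsilon>0$ with $\delta+2\epsilon\max_i\|G_i\|\le V^2$. The two eigenvalues of $\epsilon G_i+\delta e_2e_2^\top$ then differ by at most $V^2$. So for some scalar $\kappa_i$ and some $v_i$ of norm at most $V$,
\[
v_iv_i^\top=\epsilon G_i+\delta e_2e_2^\top+\kappa_iI .
\]
Use $v_1,v_2,v_3$ in turn, each for time $1/\epsilon$. Both claims follow with $\kappa=\sum_i\kappa_i/\epsilon$. The top left entries give $\kappa_i\ge-\epsilon(G_i)_{11}$, so $\kappa\ge g>0$.
\end{proof}

\begin{lemma}\label{lem:regular}
Let $V^2>\delta$. There are $W,\bar\eta>0$ and $c_0\in(0,1]$, depending only on $\mD$ and $V$, with the following property. For any rates there is a random sequence of perturbations under which every regular round satisfies $\E[e_2^\top X_te_2-w_t^\top X_tw_t]\ge c_0$.
\end{lemma}

\begin{proof}
Extend the function of Lemma~\ref{lem:cycle} by $v(\phi)=\sqrt\delta\,e_2$ outside $[0,D]$, so that $B=0$ and $U$ is constant on either side of this interval. For all $\phi$,
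\[
A(\phi):=Q+v(\phi)v(\phi)^\top=(\lambda_1I+B(\phi))\oplus\diag(\lambda_3,\dots,\lambda_d).
\]
Fix $W>2D$ so large that $(W-2D)g>4D^2$. Draw $o$ uniformly from $[0,W]$, and draw $\theta_0,\theta_1,\dots$ independently and uniformly from $[0,W-D]$. Slot $k\ge0$ is the interval $[o+kW,o+(k+1)W)$. If $s_t=o+kW+\sigma$ lies in slot $k$, set $v_t=v(\sigma-\theta_k)$. If $s_t<o$, set $v_t=0$.

Fix a regular round $t$. Since $s_t>W$, it lies in some slot $k$, and $\sigma$ is uniform on $[0,W)$. Condition on $o$ and let $i$ be the first round in this slot. Then $w_i$ is independent of $\theta=\theta_k$, and we condition on $w_i$ too. Regularity gives $\eta_{i-1},\dots,\eta_{t-1}\le\bar\eta$. In particular, $s_i$ is within $\bar\eta$ of the start of the slot.

\emph{Comparison with a flow.} Let $\omega'(r)=A(r-\theta)\omega(r)$ with $\omega(0)=w_i$, and let $\tilde w=(I+\eta_{t-1}X_{t-1})\cdots(I+\eta_iX_i)w_i$. Given $\theta$, the mean of $\tilde w$ is an Euler approximation of this linear equation, whose coefficient has norm at most one and at most four jumps. So it is within $O_W(\bar\eta)$ of $\omega(\sigma)$. The martingale increments of $\tilde w$ have norms at most $\eta_je^W$, so its variance is at most $e^{2W}W\bar\eta$. Both $\tilde w$ and $\omega(\sigma)$ have norm at least one, and normalization is $1$-Lipschitz on such vectors. Therefore replacing $w_t$ by $\omega(\sigma)/\|\omega(\sigma)\|$ changes the expected payoff by $O_W(\sqrt{\bar\eta})$.

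\emph{Regret of the flow.} Put $\phi=\sigma-\theta$, and let $a$ be the component of $w_i$ in $\mathrm{span}(e_1,e_2)$. Then
\[
e^{-2\lambda_1\sigma}\|\omega(\sigma)\|^2=\|U(\phi)a\|^2+K,
\]
where $K\ge0$ comes from the other coordinates and does not depend on $\theta$. Since $\lambda_j\le\lambda_1$,
\[
e_2^\top A(\phi)e_2-\frac{\omega(\sigma)^\top A(\phi)\omega(\sigma)}{\|\omega(\sigma)\|^2}\ \ge\ \rho(\phi):=e_2^\top B(\phi)e_2-\frac12\frac{d}{d\phi}\log\big(\|U(\phi)a\|^2+K\big).
\]
The function $\rho$ vanishes outside $[0,D]$ and satisfies $|\rho|\le2$. By Lemma~\ref{lem:cycle}, its integral is at least $(\kappa+g)-\kappa=g$.

If $D\le\sigma\le W-D$, the range of $\phi$ covers $[0,D]$, and the average of $\rho$ over $\theta$ is at least $g/(W-D)$. For other $\sigma$ the average is at least $-2D/(W-D)$. Averaging over $\sigma$ gives at least
\[
\frac{(W-2D)g-4D^2}{W(W-D)}>0 .
\]
Choose $\bar\eta$ so that the approximation error is at most half of this number.
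\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
Take $W,\bar\eta,c_0$ from Lemma~\ref{lem:regular}. If at least $c_0T/4$ rounds are not regular, apply Lemma~\ref{lem:irregular}. Otherwise use the adversary of Lemma~\ref{lem:regular}. Every round contributes at least $-\ell$ to the regret against $e_2$, so $\E[\Reg]\ge\ell(3c_0T/4-c_0T/4)=c_0N/2$.
\end{proof}

\subsection{The lower bound at the threshold}

In $\reals^2$, let $e_1=(1,1)/\sqrt2$ and $e_2=(1,-1)/\sqrt2$. Let $q=\xi e_1$, where $\xi=0$ with probability $1/2$ and $\xi=\pm\sqrt2$ with probability $1/4$ each. Then $Q=e_1e_1^\top$ and $\delta=1$. We take $V=1$, so $\|x\|^2\le6$. The cone around $e_1$ is now bounded by the coordinate axes.

\begin{lemma}\label{lem:trip}
There are absolute constants $\eta_0,c>0$ with the following property. For each constant rate $\eta\in(0,\eta_0]$ there is a sequence of $3n$ perturbations, with $n=\Theta(\eta^{-4/3})$, on which the expected regret against $e_1$ is at least $c/\eta$ from every starting vector.
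\end{lemma}

\begin{proof}
Fix a small $\epsilon>0$, to be chosen below. We take $\eta$ sufficiently small in terms of $\epsilon$, and all implied constants are independent of both. Let $n$ be an even integer nearest to $\epsilon^{-2}\eta^{-4/3}$, and define $G$ by $\eta G^2\sqrt n=\epsilon$. As $\eta\to0$,
\[
G\to\infty,\qquad \eta n\to\infty,\qquad \frac G{\eta n}\to0,\qquad \eta^2n\to0,\qquad \frac{G^2}{\eta n}\to\epsilon^4 .
\]
The sequence has three phases of $n$ rounds. The first and the last use $v=0$.

\emph{The middle phase.} Index its rounds by $t=1,\dots,n$. Put $\eta'=\eta/(1+\eta)$ and
\[
g_t=1+\frac{G\min\{t,n-t\}}n,\qquad D_t=\diag(g_t,1/g_t),\qquad b_t=\frac1{\eta'}\cdot\frac{g_t^2-g_{t-1}^2}{g_t^2+g_{t-1}^2}.
\]
Then $D_0=D_n=I$ and $|b_t|=O(G/(\eta ng_t))=o(1)$. Choose $\beta_t\in[-\pi/4,\pi/4]$ with $\sin\beta_t\cos\beta_t=b_t$, and set $v_t=e_1\sin\beta_t+e_2\cos\beta_t$. With $a_t=\sin^2\beta_t\le2b_t^2$,
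\[
x_tx_t^\top=I+b_t\Sigma_1+a_t\Sigma_2+Z_t,\qquad \E Z_t=0,\quad \|Z_t\|=O(1).
\]
The choice of $b_t$ gives $I+\eta'b_t\Sigma_1=\kappa_tD_tD_{t-1}^{-1}$, where $\kappa_t=2g_tg_{t-1}/(g_t^2+g_{t-1}^2)\in[1/2,1]$. Therefore
\[
I+\eta x_tx_t^\top=(1+\eta)\kappa_t\,D_t(I+Y_t)D_{t-1}^{-1},\qquad Y_t=\frac{\eta'}{\kappa_t}D_t^{-1}(a_t\Sigma_2+Z_t)D_{t-1}.
\]
So the product of the update matrices in this phase is $Y=(I+Y_n)\cdots(I+Y_1)$ times a positive scalar that is at most $e^{\eta n}$.

\emph{Moments.} The $Y_t$ are independent. With $N_t=Y_t-\E Y_t$,
\[
\|\E Y_t\|=O(\eta b_t^2g_t^2)=O(\epsilon^4/n),\qquad \|N_t\|=O(\eta G^2)=O(\epsilon/\sqrt n).
\]
Put $\zeta=e_1^\top Ye_1-1$. We claim that for all sufficiently small $\epsilon$,
\begin{equation}\label{eq:mom}
|\E\zeta|=O(\epsilon^4),\qquad \E\zeta^4=O(\epsilon^4),\qquad \E\zeta^2=\Omega(\epsilon^2).
\end{equation}
The first bound follows from independence.

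For the second, expansion gives $\E\|(I+Y_t)a\|^4\le(1+O(\epsilon^2/n))\|a\|^4$ for every fixed vector $a$. Hence all partial products of $Y$ have bounded fourth moments. It follows that the martingale increments $d_t$ of $\zeta$ have $L^4$ norms $O(\epsilon/\sqrt n)$. Burkholder's inequality, in the form $\|\sum d_t\|_{L^4}^2\le C\sum\|d_t\|_{L^4}^2$, gives the claim.

For the third, independence gives $\mathrm{Var}\,\zeta\ge\sum_t\mathrm{Var}(\E[\zeta\mid Y_t])$. Moreover,
\[
\E[\zeta\mid Y_t]-\E\zeta=e_1^\top N_te_1+O(\epsilon^5/\sqrt n),\qquad e_1^\top N_te_1=\frac{\eta'}{2\kappa_t}\big(g_tg_{t-1}(Z_t)_{21}+O(1)\big).
\]
The entry $(Z_t)_{21}$ is the centered version of $\frac12(\xi_t+\sin\beta_t)^2$, whose variance is at least $1/4$. For $\Omega(n)$ rounds we have $g_tg_{t-1}\ge G^2/16$. Each of them contributes $\Omega(\eta^2G^4)=\Omega(\epsilon^2/n)$ to the variance. This proves \eqref{eq:mom}.

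\emph{The whole sequence.} The outer phases have products $\pi_i(e_1e_1^\top+\pi_i^{-1}e_2e_2^\top)$ for $i=1,2$, where $\pi_i$ is a product of $n$ independent factors $1+\eta\xi^2$. We have $\E\log\pi_i\le\eta n$ and $\E\pi_i^{-1}\to0$. Thus the product $\Gamma$ of all $3n$ update matrices satisfies
\[
\E\log\|\Gamma\|\le3\eta n+\E\log(|1+\zeta|+r),\qquad r=(\pi_1^{-1}+\pi_2^{-1})\|Y\|,
\]
and $\E r\to0$ by independence. For all real $\zeta$ and all $r\ge0$,
\[
\log(|1+\zeta|+r)\le\zeta-\zeta^2/4+17\zeta^4+2r .
\]
For $|\zeta|\le1/2$ this follows from the Taylor expansion, and otherwise from $\log(|1+\zeta|+r)\le|\zeta|+r$. By \eqref{eq:mom}, we can now fix $\epsilon$ and then $\eta_0$ so that $\E\log\|\Gamma\|\le3\eta n-2c$ for an absolute $c>0$.

For a unit vector $w$,
\[
\log\|(I+\eta xx^\top)w\|\ge\log\big(1+\eta(w^\top x)^2\big)\ge\eta(w^\top x)^2-18\eta^2 .
\]
Summing over the rounds, the algorithm's expected payoff is at most $3n-2c/\eta+54\eta n$. Since $\eta^2n\to0$, this is at most $3n-c/\eta$ for small $\eta_0$. The expected payoff of $e_1$ is at least $3n$.
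\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:at}(i)]
We apply Lemma~\ref{lem:irregular} to the rescaled data, with $W=1$ and with $\bar\eta$ corresponding to $\eta_0$. If $\eta>\eta_0$, no round is regular and the expected regret is $\Omega(N)$. If $\eta=0$, all rounds are early and the same holds.

Otherwise take $n$ from Lemma~\ref{lem:trip}. If $N<3n$, then $\Omega(\min\{N,1/\eta\})=\Omega(N^{3/4})$ rounds are early, and Lemma~\ref{lem:irregular} applies again. If $N\ge3n$, repeat the sequence of Lemma~\ref{lem:trip} $\lfloor N/3n\rfloor$ times. Use $v=0$ in the remaining rounds, which have nonnegative expected regret against $e_1$. The total is $\Omega(N/(\eta n))=\Omega(\eta^{1/3}N)=\Omega(N^{3/4})$.
\end{proof}

\subsection{A potential on the cone}

We now work in the basis $e_1,\dots,e_d$. A unit vector $w$ in the cone is proportional to $(1,y)$ for a unique $y$ in the open unit ball of $\reals^{d-1}$. Fix a comparator $u\propto(1,z)$ in the cone. Write $h=y-z$ and $y_\tau=z+\tau h$, and define
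\[
S(y)=(1-\|z\|^2)\|h\|^2+(z^\top h)^2,\qquad \omega(y)=\frac{S(y)}{1-\|y\|^2}\,y,\qquad F(y)=\int_0^1\omega(y_\tau)^\top h\,d\tau .
\]
Our potential is
\[
\Phi(y)=\frac12\log\frac{1+\|y\|^2}{1+\|z\|^2}+\frac{-z^\top h+\frac12\|h\|^2+F(y)}{1+\|z\|^2}.
\]
For $d=2$, this is half the relative entropy between the squared coordinates of $u$ and $w$ in the basis $(e_1\pm e_2)/\sqrt2$. That is the familiar potential for multiplicative weights, and for Donsker--Varadhan bounds on principal eigenvalues. For $d>2$ the field $\omega$ is in general not a gradient. We integrate it along segments, as in the Poincar\'e lemma, and show that the resulting error is affordable.

For $y\ne z$, choose orthonormal $n_1,n_2$ with
\[
h=\|h\|n_1,\qquad y=\alpha n_1+\beta n_2,\qquad z=\alpha_0n_1+\beta n_2 .
\]
If $d=2$, append a zero coordinate so that $n_2$ exists. Then $S(y)=\|h\|^2(1-\beta^2)$. Put
\[
\gamma^2=\frac{1-\beta^2}{1-\|y\|^2}\ge1,\qquad j(\tau)=\frac{1-z^\top y_\tau}{1-\|y_\tau\|^2}>0,\qquad H=\int_0^1\tau j\,d\tau,\qquad J=\int_0^1\tau^2j\,d\tau .
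\]

\begin{lemma}\label{lem:F}
We have $H\le\gamma$, $J\le\gamma/2$, $F=S\cdot(H-\frac12)$ and
\begin{equation}\label{eq:gradF}
\nabla F(y)=\omega(y)+2J\big((z^\top h)h-\|h\|^2z\big)=\|h\|^2(\gamma^2y-2J\beta n_2).
\end{equation}
\end{lemma}

\begin{proof}
Let $r=\sqrt{1-\beta^2}$ and $\alpha_\tau=(1-\tau)\alpha_0+\tau\alpha$. Then
\[
j(\tau)=\frac12\Big(\frac{r-\alpha_0}{r-\alpha_\tau}+\frac{r+\alpha_0}{r+\alpha_\tau}\Big).
\]
For $a,b>0$ we have $\int_0^1a^2((1-\tau)a+\tau b)^{-2}d\tau=a/b$. By the triangle and Cauchy--Schwarz inequalities,
\[
\|j\|_{L^2[0,1]}\le\frac12\Big(\sqrt{\frac{r-\alpha_0}{r-\alpha}}+\sqrt{\frac{r+\alpha_0}{r+\alpha}}\Big)\le\frac12\sqrt{2r}\sqrt{\frac{2r}{r^2-\alpha^2}}=\gamma .
\]
Hence $H\le\gamma/\sqrt3$ and $J\le\gamma/\sqrt5$. Since $S(y_\tau)=\tau^2S(y)$ and $\tau h=y_\tau-z$, we have $\omega(y_\tau)^\top h=S(y)\,\tau(j(\tau)-1)$. This gives the formula for $F$.

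Let $\omega'$ be the Jacobian of $\omega$. Differentiate $F$ under the integral and subtract $\omega(y)=\int_0^1\frac d{d\tau}[\tau\omega(y_\tau)]\,d\tau$. The result is
\[
\nabla F(y)-\omega(y)=\int_0^1\tau\,\big(\omega'(y_\tau)^\top-\omega'(y_\tau)\big)h\,d\tau .
\]
Since $\nabla S(y_\tau)=2\tau\big((1-\|z\|^2)h+(z^\top h)z\big)$,
\[
\omega'(y_\tau)^\top-\omega'(y_\tau)=\frac{\nabla S(y_\tau)y_\tau^\top-y_\tau\nabla S(y_\tau)^\top}{1-\|y_\tau\|^2}=2\tau j(\tau)(hz^\top-zh^\top).
\]
This proves \eqref{eq:gradF}.
\end{proof}

For a symmetric matrix $A=\begin{pmatrix}a&b^\top\\b&B\end{pmatrix}$, put $g_A(y)=b+By-(a+b^\top y)y$. This is the velocity of $y$ under the flow $w'=Aw$. The following lemma is the core of both upper bounds.

\begin{lemma}\label{lem:key}
For each $y,z$ in the open unit ball there are a symmetric matrix $M$ and a number $L\ge0$ such that:
\begin{enumerate}
\item[(a)] $u^\top Au-w^\top Aw+\nabla\Phi(y)^\top g_A(y)=\langle A,M\rangle$ for every symmetric $A$;
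\item[(b)] $\langle Q,M\rangle\le-\delta L$ and $-2LI\preceq M\preceq LI$;
\item[(c)] $0\le\Phi(y)\le2L$. If $1-\|y\|^2\ge\mu$, then $L$ and $\|\nabla\Phi(y)\|$ are $O(1/\mu)$, and $\|\nabla^2\Phi(y)\|=O(1/\mu^2)$, with absolute constants.
\end{enumerate}
In particular, $\langle Q+vv^\top,M\rangle\le-(\delta-V^2)L$ whenever $\|v\|\le V$.
\end{lemma}

\begin{proof}
If $y=z$, take $M=0$ and $L=0$. Otherwise put $f=\nabla F(y)/\|h\|^2$ and
\[
P=n_1n_1^\top+\tfrac12(fy^\top+yf^\top),\qquad \kappa=\Tr P,\qquad m=\tfrac12(f-\kappa y),
\]
\[
M=\frac{\|h\|^2}{1+\|z\|^2}\begin{pmatrix}-\kappa&m^\top\\m&P\end{pmatrix},\qquad L=\frac{\|h\|^2\kappa}{1+\|z\|^2}.
\]

(a) We have $y^\top g_A(y)/(1+\|y\|^2)=w^\top Aw-(a+b^\top y)$. So the left side of (a), multiplied by $1+\|z\|^2$, equals
\[
a+2b^\top z+z^\top Bz-(1+\|z\|^2)(a+b^\top y)+(y-2z+\nabla F)^\top g_A(y).
\]
Collecting the terms in $a$, $b$ and $B$ gives $\|h\|^2(-\kappa a+2m^\top b+\langle B,P\rangle)$.

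(b) By \eqref{eq:gradF} and $\beta n_2=y-\alpha n_1$,
\[
P=kk^\top+\sigma yy^\top,\qquad k=n_1+J\alpha y,\qquad \sigma=\gamma^2-2J-J^2\alpha^2,
\]
and $\kappa=\gamma^2+(1-2J)\beta^2$. We have $\alpha^2\le\alpha^2/(1-\beta^2)=1-\gamma^{-2}$. Together with $J\le\gamma/2$ and $(\gamma-1)^2\ge0$, this gives
\begin{equation}\label{eq:sigma}
\sigma\ge\gamma^2-\gamma-\frac{\gamma^2-1}4\ge\frac{\gamma^2-1}4,\qquad \kappa\ge\gamma^2-(\gamma-1)\ge\gamma\ge1 .
\end{equation}
Thus $P\succeq0$ and $\langle Q,M\rangle\le(-\lambda_1+\lambda_2)L=-\delta L$.

Let $\perp$ denote the quarter turn $n_1\mapsto n_2$, $n_2\mapsto-n_1$. Using $\beta y=\|y\|^2n_2-\alpha y^\perp$ and $k^\perp=n_2+J\alpha y^\perp$, we find
\[
m=-\beta\big(Jn_2+(\tfrac12-J)\beta y\big)=-\beta\,(b_1k^\perp-b_2y^\perp),
\]
where
\[
b_1=J(1-\|y\|^2)+\tfrac12\|y\|^2,\qquad b_2=\alpha\big(\tfrac12-J(1-b_1)\big).
\]
Since $1-\|y\|^2\le\gamma^{-2}$, we have $0\le b_1\le1$. Consequently $b_2^2\le\alpha^2\gamma^2/4\le(\gamma^2-1)/4\le\sigma$. So for every vector $\xi$,
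\begin{align*}
\tfrac12(m^\top\xi)^2&\le(\xi^\top k^\perp)^2+\sigma(\xi^\top y^\perp)^2\\
&\le\big(\|k\|^2\|\xi\|^2-(\xi^\top k)^2\big)+\sigma\big(\|y\|^2\|\xi\|^2-(\xi^\top y)^2\big)=\xi^\top(\kappa I-P)\xi .
\end{align*}
As $\kappa\ge1$, it follows that for every real $s$,
\[
2\kappa s^2-2s\,m^\top\xi+\xi^\top(\kappa I-P)\xi\ge2\big(s-\tfrac12m^\top\xi\big)^2\ge0 .
\]
This says that $M\preceq LI$. The matrix $M$ is traceless and has rank at most three, so also $M\succeq-2LI$.

(c) On the unit ball, the Hessian of $\frac12\log(1+\|y\|^2)$ lies between $0$ and $I$. Its Bregman divergence from $z$ therefore lies in $[0,\|h\|^2/2]$. The potential is this divergence plus $(\frac12\|h\|^2+F)/(1+\|z\|^2)$. By Lemma~\ref{lem:F},
\[
\tfrac12\|h\|^2+F=\tfrac12(\|h\|^2-S)+SH\in[0,\gamma\|h\|^2].
\]
Hence $0\le\Phi\le2\gamma\|h\|^2/(1+\|z\|^2)\le2L$, by \eqref{eq:sigma}.

If $1-\|y\|^2\ge\mu$, then $\kappa\le\gamma^2+1\le2/\mu$. By concavity, $1-\|y_\tau\|^2\ge\tau\mu$. So $j(\tau)=O(1/(\tau\mu))$ and $\|\nabla_yj(\tau)\|=O(1/(\tau\mu^2))$, which give $J=O(1/\mu)$ and $\|\nabla J\|=O(1/\mu^2)$. The derivative bounds now follow from the first expression in \eqref{eq:gradF}, which is valid also at $y=z$.
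\end{proof}

\subsection{The upper bounds}

Let $\ell=1$, $\Delta\ge0$ and $\Lambda=\log(4/p)$. Put $\varphi_t=2(w_t^\top e_1)^2-1$. A warm start has $\varphi_1\ge1/9$. If $\varphi_t\ge\mu>0$, then $w_t\propto(1,y_t)$ with $1-\|y_t\|^2\ge\mu$.

\begin{lemma}\label{lem:stay}
There is an absolute constant $c_1\in(0,1]$ with the following property. Suppose that $0<\mu\le1/36$,
\[
\Lambda\sum_{t=1}^N\eta_t^2\le c_1\mu^2\qquad\text{and}\qquad(16\delta\mu^2-\Delta)\sum_{t=1}^N\eta_t\le\mu .
\]
Then from a warm start, with probability at least $1-p/2$, we have $\varphi_t\ge\mu$ for all $t\le N+1$.
\end{lemma}

\begin{proof}
Write $a=w_t^\top e_1$. Expanding \eqref{eq:alg} gives
\[
\varphi_{t+1}=\varphi_t+\eta_t\psi_t(X_t)+O(\eta_t^2),\qquad \psi_t(A)=4a(e_1-aw_t)^\top Aw_t .
\]
We have $\psi_t(Q)=4a^2(\lambda_1-w_t^\top Qw_t)\ge\delta(1-\varphi_t^2)$. The vector $e_1-aw_t$ is orthogonal to $w_t$ and has norm $\sqrt{1-a^2}$, so $|\psi_t(vv^\top)|\le2|a|\sqrt{1-a^2}\,\|v\|^2\le\|v\|^2$. Thus $\psi_t(A_t)\ge\Delta-\delta\varphi_t^2$.

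By the maximal Azuma--Hoeffding inequality, with probability at least $1-2e^{-\Lambda}$ all partial sums of $\eta_t\psi_t(X_t-A_t)$ are $O(\sqrt{\Lambda\sum\eta_t^2})$. For small $c_1$, they are at most $\mu/4$ in absolute value, the second-order terms total at most $\mu/2$, and each step changes $\varphi$ by at most $\mu$.

On this event, suppose that $t$ is the first time with $\varphi_t<\mu$. Let $i<t$ be the last time with $\varphi_i\ge4\mu$. Then $\varphi_{i+1}\ge3\mu$, and $\psi_j(A_j)\ge\Delta-16\delta\mu^2$ for $i<j<t$. Hence $\varphi_t\ge3\mu-\mu-\mu/2-\mu/2=\mu$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:comp}
There is a deterministic unit vector $u$ in the cone such that, with probability at least $1-p/4$,
\[
\lambda_1\Big(\sum_tX_t\Big)-\sum_tu^\top X_tu\le2+O\big(\min\{\sqrt{N\Lambda},\ \Lambda/\Delta\}\big).
\]
\end{lemma}

\begin{proof}
Let $\bar u=e_1\cos\theta+n\sin\theta$, with $n$ a unit vector orthogonal to $e_1$, be a top eigenvector of $\sum_tA_t$. If $\cos^2\theta<1/2$, exchange $\cos\theta$ and $\sin\theta$. This adds a positive multiple of $e_1e_1^\top-nn^\top$ to $\bar u\bar u^\top$, and $\langle A_t,e_1e_1^\top-nn^\top\rangle\ge\Delta\ge0$. So we may take $\bar u$ in the closure of the cone. Choose $u$ in the cone within distance $1/N$ of $\bar u$. Their total payoffs differ by at most $2$.

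By Weyl's inequality, $\sum_tA_t$ has eigengap at least $N\Delta$. Let $E=\sum_t(X_t-A_t)$. A unit vector at angle $\vartheta$ from $\bar u$ earns at most $2\|E\||\sin\vartheta|-N\Delta\sin^2\vartheta$ more than $\bar u$. This is at most $\min\{2\|E\|,\|E\|^2/(N\Delta)\}$. Finally, $\E\|E\|_F^2\le N$, so McDiarmid's inequality gives $\|E\|_F=O(\sqrt{N\Lambda})$ with probability at least $1-e^{-\Lambda}$.
\end{proof}

\begin{proof}[Proofs of Theorem~\ref{thm:below} and Theorem~\ref{thm:at}(ii)]
Take $u$ from Lemma~\ref{lem:comp}. We will choose $\mu$ and the rates to satisfy Lemma~\ref{lem:stay}. Let $M_t,L_t$ be given by Lemma~\ref{lem:key} at $y_t$ when $\varphi_t\ge\mu$, and let them be zero otherwise.

Given the past, $\langle X_t,M_t\rangle$ lies in $[-2L_t,L_t]$ and has mean at most $-\Delta L_t$. Fix $\theta>0$. Hoeffding's lemma and Markov's inequality show that, with probability at least $1-p/4$,
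\begin{equation}\label{eq:mart}
\sum_t\langle X_t,M_t\rangle\le-\Delta\sum_tL_t+\frac{9\theta}8\sum_tL_t^2+\frac\Lambda\theta .
\end{equation}
Work on the event where \eqref{eq:mart} and the conclusions of Lemmas~\ref{lem:stay} and~\ref{lem:comp} hold. It has probability at least $1-p$.

The update \eqref{eq:alg} gives $y_{t+1}=y_t+\eta_tg_{X_t}(y_t)+O(\eta_t^2)$, with $\|g_{X_t}(y_t)\|=O(1)$. The segment from $y_t$ to $y_{t+1}$ lies in the convex set $\{y:1-\|y\|^2\ge\mu\}$. Write $\Phi_t=\Phi(y_t)$. Taylor's theorem and parts (a) and (c) of Lemma~\ref{lem:key} give
\begin{equation}\label{eq:step}
u^\top X_tu-w_t^\top X_tw_t\le\frac{\Phi_t-\Phi_{t+1}}{\eta_t}+\langle X_t,M_t\rangle+O\Big(\frac{\eta_t}{\mu^2}\Big).
\end{equation}
Also $\Phi_1=O(1)$, $\Phi_{N+1}\ge0$ and $L_t=O(1/\mu)$.

\emph{Below the threshold.} Take $\mu=\frac1{36}\sqrt{\Delta/\delta}$ and $t_0=C\Lambda\delta/\Delta^3$. We have $16\delta\mu^2\le\Delta$ and $\sum\eta_t^2\le16/(\Delta^2t_0)$, so Lemma~\ref{lem:stay} applies for a large absolute $C$. Summation by parts and $\Phi_t\le2L_t$ give
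\[
\sum_t\frac{\Phi_t-\Phi_{t+1}}{\eta_t}\le\frac{\Delta t_0}4\Phi_1+\frac\Delta2\sum_tL_t .
\]
Take $\theta$ to be a small multiple of $\Delta\mu$, so that $\frac98\theta L_t^2\le\frac\Delta2L_t$. When we add \eqref{eq:step} over $t$ and use \eqref{eq:mart}, the terms in $L_t$ cancel. With Lemma~\ref{lem:comp},
\[
\Reg=O\Big(\Delta t_0+\frac\Lambda{\Delta\mu}+\frac{\log(N+1)}{\Delta\mu^2}\Big)=O\Big(\frac\delta{\Delta^2}\log\frac Np\Big).
\]

\emph{At the threshold.} We may assume that $\Lambda\le N$, since the regret is at most $N$. Take $\mu=\frac1{36}(\Lambda/N)^{1/4}$ and $\eta=c\Lambda^{-1/4}N^{-3/4}$. Then $\Lambda N\eta^2=(36c\mu)^2$ and $16\delta\mu\eta N\le c$, so Lemma~\ref{lem:stay} applies for a small absolute $c$. With $\theta=\mu\sqrt{\Lambda/N}$, inequalities \eqref{eq:mart} and \eqref{eq:step} and Lemma~\ref{lem:comp} give
\[
\Reg=O\Big(\frac1\eta+\frac{\eta N}{\mu^2}+\frac{\sqrt{N\Lambda}}\mu\Big)=O(N^{3/4}\Lambda^{1/4}).
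\]
Undoing the scaling, and using $V\le R$, proves both statements.
\end{proof}

\section{Discussion}

The analysis in \cite{G19} shows that gradient ascent over the spectrahedron keeps rank-one iterates, which the nonconvex method then tracks. That property fails before the algorithm does, even without sampling noise. Take $Q=\delta e_1e_1^\top$ in $\reals^2$ and $\delta/\sqrt2<V^2<\delta$. A constant perturbation can hold the iterate $w$ at an angle $\theta$ from $e_1$ with $\sin2\theta=V^2/\delta$. If the next perturbation $v$ has norm $V$ and is orthogonal to $w$, then $ww^\top+\eta(Q+vv^\top)$ has eigengap
\[
1+\eta\big(\sqrt{\delta^2-V^4}-V^2\big)+O(\eta^2).
\]
For small $\eta$ this is less than one, so the projection onto the spectrahedron has rank two. This is why we needed a different potential to reach the threshold.

The loss of $\eta^{1/3}$ per round in Lemma~\ref{lem:trip} resembles the band-edge scaling of Lyapunov exponents found by Derrida and Gardner \cite{DG}, although we do not use their results. We have proved the $N^{3/4}$ lower bound only for constant rates and $\ell=1$, and we do not know whether varying rates can do better at the threshold. Our upper bounds assume a warm start and perturbations fixed in advance. It also remains to treat rates chosen from the data, and to find the threshold for $k>1$ principal components.

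\end{document}
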